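# The worst-case cost of learning by collecting cases

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based learner in the sense of Jantke and Lange fixes a similarity measure, adds examples to a case base without ever deleting them, and classifies by the most similar stored case. We ask how many mistakes it makes in the worst case when the measure is designed optimally for the target class. The presentation may repeat examples.

Suppose that the target is one of $N$ independent languages, for instance one of $N$ Boolean attributes. An unrestricted learner makes at most $\log_2 N$ mistakes. We prove that the optimum for collecting cases is $2^{\Theta(N)}$ over symmetric measures and $2^{N^{1-o(1)}}$ over all measures. The same bounds hold for the number of cases kept by learners that store every misclassified example, such as the condensed nearest neighbour rule. Thus no choice of metric reduces the dependence on irrelevant attributes below exponential. For patterns of length at most $\ell$ over a fixed alphabet with at least two letters, the optimum is $2^{2^{\Theta(\ell\log\ell)}}$, with or without symmetry. All these bounds hold under both the standard and the competing semantics.

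## 1. Motivation

A case-based system holds its knowledge in two places, the cases and the similarity measure. When it needs too many cases, the usual advice is to improve the measure. This paper determines how far that advice can lead.

Jantke and Lange [14] showed how powerful a well-chosen measure is. Under one fixed measure, every proper pattern language is represented by a single case. Their learning algorithms, however, wait for examples that encode the intended hypothesis, and they tolerate errors in the meantime. They ask what happens under natural requirements such as consistency. They also show that symmetry can be a real restriction on a measure.

We prove that, in the worst case, this power of representation does not carry over to learning. Consider a target that is one of $N$ known attributes. Storing one case for each of the $2^N$ attribute vectors is a trivial solution. For every symmetric measure, this table is optimal up to a constant factor in the exponent (Theorem 3). Asymmetric measures, including all those that encode hypotheses, can reduce the exponent by a factor $N^{o(1)}$ at most (Theorem 4). For pattern languages, the cost is doubly exponential (Theorem 5).

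The lower bounds assume nothing about computability, idempotence or the triangle inequality.

## 2. Introduction

### 2.1. Case-based learning

The simplest way to collect cases is to store an example exactly when it is misclassified. This is Hart's condensed nearest neighbour rule [13], studied as IB2 by Aha, Kibler and Albert [1]. The sensitivity of nearest neighbour methods to irrelevant attributes is well documented for the usual distances [1, 16]. Upper bounds on mistakes follow when the two classes are separated in the given metric [3, 4, 15]. Exponential lower bounds on the size of representations are known for the Euclidean and Hamming distances [5, 12]. Such lower bounds leave open whether a different measure would do well.

Work following [14] treats the measure as something to be designed. Every indexed family of languages is representable under a suitable fixed measure [9, 10], and tailored measures give small representations of some classes of Boolean functions [11]. We allow the designer the same freedom and ask for the cost of learning.

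Our yardstick is the halving algorithm [2, 17]. It predicts by a majority vote of the candidates not yet refuted, and makes at most $\log N$ mistakes on any class of $N$ languages. All logarithms are binary.

### 2.2. Independent languages

Fix a finite alphabet $A$ containing two distinct letters $a,b$. Words are elements of $A^+$.

**Definition 1.** Languages $L_1,\dots,L_N$ are *independent* if for every $F\subseteq\{1,\dots,N\}$ some word belongs to exactly those $L_i$ with $i\in F$.

The basic example consists of the $N$ attributes $\{w\in\{a,b\}^N : w_i=b\}$.

When a list $L_1,\dots,L_N$ is given, $\Pr$ and $\mathbb E$ refer to a uniformly random index $i$. A word is *positive* for $i$ if it lies in $L_i$, and *negative* otherwise.

**Definition 2.** A set $X$ of at least $k$ words is *$k$-generic* if, for every $j\le k$, any $j$ distinct words of $X$ receive any prescribed labels with probability at least $2^{-j-1}$.

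**Lemma 1.** *Let $k\ge2$, $n\ge\max(k,8)$ and $N\ge 2^{k+3}k\log n$. For any $N$ independent languages there is a $k$-generic set of $n$ words.*

**Proof.** Choose $n$ vectors in $\{0,1\}^N$ independently and uniformly. Fix $k$ of them and $k$ labels. The number of coordinates showing these labels is binomial with mean $2^{-k}N$. By Chernoff's bound, it is below half its mean with probability at most
$$\exp(-2^{-k-3}N)\le \exp(-k\log n).$$
There are at most $(2n)^k$ choices, and $\ln(2n)<\log n$. Hence some outcome satisfies all conditions for $j=k$. The conditions for $j<k$ follow by summation, and those for $j=2$ make the vectors distinct. Independence provides a word for each vector. ∎

### 2.3. Text patterns

A pattern $p$ is a non-empty string of letters and variables. Its language $\mathcal L(p)$ consists of the words obtained by replacing variables by non-empty words, equal variables being replaced equally. A pattern is *proper* if it contains a variable.

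**Lemma 2.** *For every $k\ge1$ there are $k^k$ proper patterns of length $4k+4$ whose languages are independent.*

**Proof.** For $f:\{1,\dots,k\}\to\{1,\dots,k\}$, let
$$p_f=bb\,x_1\,bb\,x_2\cdots bb\,x_k\,bb\;y\,x_{f(1)}\cdots x_{f(k)}\,z .$$
Put $c_j=aba^{j+2}ba$, $B_f=c_{f(1)}\cdots c_{f(k)}$ and $e=a^{k+1}$. For a set $F$ of such maps, let
$$w_F=bb\,c_1\,bb\,c_2\cdots bb\,c_k\,bb\;e\prod_{f\in F}(B_f\,e).$$
Clearly $w_F\in\mathcal L(p_f)$ for $f\in F$.

Conversely, suppose that $w_F\in\mathcal L(p_f)$. The factor $bb$ occurs exactly $k+1$ times in $w_F$. Hence $x_j$ is replaced by $c_j$, and $B_f$ occurs after the last $bb$.

The word $B_f$ contains $2k$ letters $b$. The gaps between them have lengths $f(1)+2,\,2,\,f(2)+2,\dots,2,\,f(k)+2$, all at most $k+2$. The gap between consecutive blocks of $w_F$ has length $k+3$. So the occurrence uses exactly the letters $b$ of one block $B_g$ with $g\in F$. Comparing gaps gives $f=g$. ∎

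## 3. Learning scenario

### 3.1. Semantics

A *similarity measure* is any function $\sigma:A^+\times A^+\to[0,1]$. In $\sigma(u,w)$, the word $u$ is the stored case and $w$ is the word to be classified. A *case base* is a finite set of correctly labelled words.

Under the *standard semantics* of [14], a word $w$ is accepted if some positive case $u$ has $\sigma(u,w)>0$ and is strictly more similar to $w$ than every negative case. Under the *competing semantics*, $u$ must also be strictly more similar than every other positive case. We fix either semantics and use only two properties that they share.

* **(R1)** A word is accepted if its most similar case is unique, is positive, and has non-zero similarity to it.
* **(R2)** A word is rejected if one of its most similar cases is negative, or if no case has non-zero similarity to it.

In particular, the empty case base rejects every word.

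Our lower bounds also cover the ordinary nearest neighbour rule for any metric $\varrho$, with ties broken by a fixed order of the cases. Take $\sigma=1/(2+\varrho)$. On the finite sets used below, the order can be built into $\sigma$ by a small symmetric perturbation.

### 3.2. Collecting strategies

An *informant* for $L$ lists all words with their labels, in any order and with repetitions allowed.

**Definition 3.** A *collecting strategy* starts with the empty case base. After each example it decides, using the whole history, whether to add that example. It makes a *mistake* when an example is misclassified by the case base held just before its arrival. It is *corrective* if it stores every such example.

This is the way of collecting cases in [14, Definition 6], without the requirements of computability and convergence. Hart's rule is corrective. So is every consistent strategy, that is, every strategy whose case base always classifies the examples seen so far correctly.

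**Definition 4.** A sequence of distinct words is *forcing* for $L$ if each word is misclassified by the case base formed from its predecessors. The *cost* $M(\sigma,L)$ is the supremum of the lengths of forcing sequences.

**Lemma 3.** *Let $m\le M(\sigma,L)$ be an integer. Every collecting strategy makes at least $m$ mistakes on some informant for $L$. Every corrective strategy stores at least $m$ cases on some repetition-free informant for $L$.*

**Proof.** Let $v_1,\dots,v_m$ be forcing. Present $v_1$ until it is stored, then $v_2$ until it is stored, and so on. Every presentation is a mistake. After $m$ presentations, continue with a list of all remaining words. A corrective strategy stores each $v_j$ at once. ∎

For comparison, we record an upper bound. It is an instance of the known argument for separated classes [4, 15].

*One symmetric measure lets Hart's rule handle the $k$th language of a list with at most $2^k$ cases.*

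**Theorem 1.** *Let $L_1,L_2,\dots$ be a list of languages that separates any two distinct words. There is a symmetric measure under which Hart's rule makes at most $2^k$ mistakes on every informant for $L_k$. The measure is computable if membership in the listed languages is uniformly decidable.*

Any finite list can be continued by the singleton languages to meet the assumption.

**Proof.** Number the words effectively by $\#:A^+\to\{1,2,\dots\}$. For $u\ne w$, let $j(u,w)$ be the first index whose language separates them. Put $\sigma(w,w)=1$ and
$$\sigma(u,w)=1-4^{-j(u,w)}\bigl(1+2^{-\#u}+2^{-\#w}\bigr).$$
For fixed $w$ these values are positive and distinct, and a larger $j(u,w)$ gives a larger value.

If some stored case agrees with $w$ on $L_1,\dots,L_k$, then so does the most similar one, and $w$ is classified correctly. Thus each of the $2^k$ membership vectors causes at most one mistake. ∎

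## 4. Lower bounds

Both lower bound proofs replace a group of words by one representative. For each possible target, the representative records how many cases can be forced once it has been stored.

Formally, *weights* are numbers $\omega_i(v)\ge1$. The *$i$-weight* of a sequence is the sum of $\omega_i$ over its members. The *level* of a word is
$$\operatorname{lev}(v)=\mathbb E\log\omega_i(v).$$
A replacement may gain nothing for some targets. The level lets us add up gains made for different targets at different times. Weighted product inequalities of a similar flavour occur in the study of Gallai colourings [8].

### 4.1. Symmetric similarity measures

*Under a symmetric measure, any set of words that is labelled diversely enough contains a forcing sequence whose length is a fixed power of its size.*

**Theorem 2.** *Let $L_1,\dots,L_N$ be languages, $X$ a finite set of at least three words, and $\delta>0$. Suppose that*
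$$\Pr(z\notin L_i,\ y\in L_i,\ y'\in L_i)\ge\delta$$
*for all distinct $z,y,y'\in X$. Then every symmetric measure $\sigma$ satisfies*
$$\max_i M(\sigma,L_i)\ \ge\ (\delta|X|)^{\delta/(1+\delta)} .$$

**Proof.** Let $M\ge1$ be the greatest length of a sequence in $X$ that is forcing for some $L_i$. Define the *mass* of a weighted word by $m(v)=2^{\operatorname{lev}(v)/\delta}$. We maintain a non-empty set $V\subseteq X$ and weights with three properties.

1. Every sequence in $V$ that is forcing for $L_i$ has $i$-weight at most $M$.
2. $\omega_i(v)\le M$ for all $i$ and all $v\in V$.
3. $\sum_{v\in V}m(v)\ge|X|$.

Initially $V=X$ and all weights are $1$.

Suppose that the greatest similarity $s$ between distinct words of $V$ is positive. Choose $z$ in a pair attaining it, and put
$$B=\{z\}\cup\{y\in V\setminus\{z\}:\sigma(z,y)=s\}.$$
Let $D_z=\{i:z\notin L_i\}$, and let $D_y=\{i\in D_z: y\in L_i\}$ for $y\in B\setminus\{z\}$.

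We keep one word $\rho\in B$, chosen below, and delete the rest of $B$. For $i\in D_\rho$, its new weight is
$$W_i=\sum_{v\in B:\ i\in D_v}\omega_i(v).$$
All other weights stay unchanged.

**Claim 1.** *Properties 1 and 2 are preserved for every choice of $\rho$.*

For Property 1, it suffices to consider $i\in D_\rho$ and a forcing sequence for $L_i$ in the new set that contains $\rho$.

If $\rho\ne z$, append $z$. The word $\rho$ is positive, and it is the only member of $B$ in the sequence. By symmetry it is the unique most similar case for $z$. So the negative word $z$ is misclassified, by (R1).

Next append all remaining $y\in B$ with $i\in D_y$. Each of them is positive, and the negative word $z$ is one of its most similar cases. So each is misclassified, by (R2).

We have obtained a forcing sequence in the old set. Its old weight equals the new weight of the sequence we started from. This proves Property 1.

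If $W_i$ exceeds the old weight of $\rho$, then $i\in D_y$ for some $y\in B\setminus\{z\}$. The one-term sequence $y$ is forcing. Extending it as above gives $W_i\le M$. This proves Property 2.

**Claim 2.** *Some choice of $\rho$ has new mass at least $S=\sum_{v\in B}m(v)$.*

For distinct $v,v'\in B$, the event $D_v\cap D_{v'}$ has probability at least $\delta$. Define
$$\log t(v,v')=\mathbb E\Bigl[\log\frac{\omega_i(v')}{\omega_i(v)}\ \Big|\ i\in D_v\cap D_{v'}\Bigr],\qquad \tau(v)=\sum_{v'\in B\setminus\{v\}}t(v,v').$$
Then $t(v,v')\,t(v',v)=1$.

Consider the choice $\rho=v$. Let $r_i(v')=\omega_i(v')/\omega_i(v)$ for $i\in D_v\cap D_{v'}$, and $r_i(v')=0$ otherwise. The $i$th weight of $v$ is multiplied by $1+\sum_{v'\ne v}r_i(v')$. With $p_{v'}=t(v,v')/\tau(v)$, the level of $v$ therefore increases by
$$\mathbb E\log\Bigl(1+\sum_{v'\ne v}r_i(v')\Bigr)\ \ge\ \sum_{v'\ne v}p_{v'}\,\mathbb E\log\Bigl(1+\frac{r_i(v')}{p_{v'}}\Bigr)\ \ge\ \delta\log(1+\tau(v)).$$
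The first inequality is concavity of the logarithm. For the second, condition on $D_v\cap D_{v'}$ and use convexity of $x\mapsto\log(1+2^x)$.

Thus the new mass $m'(v)$ is at least $m(v)(1+\tau(v))$. Since
$$m(v)^2t(v,v')+m(v')^2t(v',v)\ge2m(v)m(v'),$$
we get $\sum_{v\in B}m(v)m'(v)\ge S^2$. Hence $m'(v)\ge S$ for some $v$, which proves the claim.

With this choice all three properties are preserved, and $V$ shrinks. Eventually all similarities between distinct words of $V$ are zero. By (R2), the words of $V\cap L_i$ then form a forcing sequence for $L_i$. Each word is positive with probability at least $\delta$, so $M\ge\delta|V|$. Properties 2 and 3 now give
$$|X|\le|V|\,M^{1/\delta}\le M^{1+1/\delta}/\delta. \qquad ∎$$

*With a symmetric measure, learning one of $N$ attributes has exponential cost.*

**Theorem 3.** *There is $c>0$ such that, for all sufficiently large $N$, all independent languages $L_1,\dots,L_N$ and every symmetric measure $\sigma$,*
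$$\max_i M(\sigma,L_i)\ge 2^{cN}.$$

**Proof.** Lemma 1 gives a $3$-generic set of $2^{\lfloor N/192\rfloor}$ words. Apply Theorem 2 with $\delta=1/16$. ∎

### 4.2. Arbitrary similarity measures

*Giving up symmetry reduces the exponent by a factor $N^{o(1)}$ at most.*

**Theorem 4.** *For all sufficiently large $N$, all independent languages $L_1,\dots,L_N$ and every similarity measure $\sigma$,*
$$\max_i\ \log M(\sigma,L_i)\ \ge\ \frac{N}{2^{21\sqrt{\log N}}}.$$

Symmetry gave us two words that are most similar to each other. Either of them could become the representative, and one of the choices had to gain. Without symmetry there may be no such pair.

We use short cycles of even length instead. If many words are attracted by a few centres, these cycles yield a large gain at once. Otherwise we find many groups that do not interfere with each other, and we obtain the gain in two recursive stages. This alternative is in the spirit of Erdős and Hajnal [6].

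#### 4.2.1. Technical concepts

Fix $\sigma$ and an integer $q\ge12$. Put
$$C=2^q,\quad T=q^2,\quad d=2q+4,\quad k=3d+3,\quad \delta=2^{-k-1},\quad\gamma=\delta/24,$$
$$h_0=1,\quad h_t=2^{2^t}\ (t\ge1),\qquad s_t=(4d)^{2^t},\qquad n_t=2^{4C(t+1)2^t}.$$
Let $X$ be a $k$-generic set of $n_T$ words. We check at the end that it exists for a suitable $q$.

A *threshold* is a function $\theta:X\to[0,1]$. It defines a directed graph with an arc $y\to v$ whenever $v\neq y$ and $\sigma(v,y)>\theta(y)$.

For $V\subseteq X$, let $\alpha(V,\theta)$ be the largest size of a subset of $V$ that induces no directed cycle. Cycles of length two count. Such an *acyclic* set can be ordered so that no arc leads from a later word to an earlier one.

**Definition 5.** A *$\theta$-chain* for $L_i$ is a sequence of distinct words. The first is its *root*. Every other word $y$ has a designated *parent* $u$ among its predecessors such that:

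1. $u$ and $y$ have opposite labels, and $\sigma(u,y)>\theta(y)$;
2. $\sigma(u,y)\ge\sigma(v,y)$ for every other predecessor $v$, with strict inequality if $y$ is negative.

By (R1) and (R2), a chain with a positive root is forcing. Any member of a chain, followed by its descendants in their original order, is again a chain.

**Definition 6.** A *star of size $h$* consists of a centre $u$ and distinct leaves $y_1,\dots,y_h$ such that $y_j\to u$ for all $j$, and $\sigma(y_l,y_j)\le\sigma(u,y_j)$ for $l<j$.

**Definition 7.** A *module* is a set $U\subseteq X$ with a distinguished root $\rho\in U$. Given weights and a threshold $\theta$, let $W_i(U)$ be the greatest $i$-weight of a $\theta$-chain for $L_i$ that lies in $U$ and has root $\rho$. The *level* of the module is $\mathbb E\log W_i(U)$.

The first lemma is a ball-growing argument of the kind used by Seymour [18].

**Lemma 4.** *For every threshold $\theta$, every non-empty $V\subseteq X$ contains a set $K$ with $|K|\ge|V|/\alpha(V,\theta)^C$ and the following property. If $Z\subseteq K$ and $|Z|\le\sqrt{|K|}/4$, then every word of $K\setminus Z$ reaches every other one by a directed path in $K\setminus Z$ of length at most $d$.*

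We call such a set $K$ a *core* of $V$.

**Proof.** We omit $\theta$ from the notation. Choose a non-empty $K\subseteq V$ maximizing $|K|/\alpha(K)^C$. The size bound follows at once. For $P\subseteq K$ put $\mu(P)=|P|/|K|$. Maximality gives $\alpha(P)\ge\mu(P)^{1/C}\alpha(K)$.

Let $Q$ consist of the words of $K\setminus P$ that receive no arc from $P$. Then $\alpha(P)+\alpha(Q)\le\alpha(K)$, and so
$$1-\mu(Q)\ \ge\ 1-\mu(Q)^{1/C}\ \ge\ \mu(P)^{1/C}.$$

Let $P_j$ be the set reached from a given word in at most $j$ steps inside $K\setminus Z$. We have $\mu(P_j)^{1/C}\ge|K|^{-1/2}\ge4\mu(Z)$. Hence $\mu(P_{j+1})\ge\frac34\mu(P_j)^{1/C}$, and therefore
$$\log\frac1{\mu(P_j)}\le\frac{\log|K|}{C^j}+2\log\frac43 .$$

Since $q\ge12$, we have $C\ge24(T+1)$, which gives $C^{q+2}\ge6\log n_T$. As $\frac16+2\log\frac43<1$, it follows that $\mu(P_{q+2})>\frac12$.

The same argument with reversed arcs shows that any given word is reached in at most $q+2$ steps from more than half of $K$. The two sets meet. ∎

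#### 4.2.2. The gain from three stars

The next proof uses a parity fact familiar from the theory of even digraphs [19]. Whatever integer lengths are given to the six arcs between three vertices, some directed cycle has even length. Indeed, if all three cycles on two vertices are odd, then the six lengths have an odd sum, so one of the two triangles is even.

**Lemma 5.** *Let $K$ be a core with $|K|\ge(24dh)^2$ that contains three disjoint stars of size $h\ge1$. Suppose that all words of $K$ have level at least $\lambda$. Then $K$ contains a module with at most $h+d+1$ words and level at least*
$$\lambda+\frac\delta6\log\bigl(1+h^{1/4}\bigr).$$

**Proof.** Consider in turn the $6h$ pairs consisting of a leaf $y$ and the centre $u$ of a different star. For each pair choose a shortest path from $u$ to $y$ in $K$, among those that avoid all other words of the stars and the inner words of the paths chosen earlier. At most
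$$3(h+1)+6h(d-1)\le6hd\le\sqrt{|K|}/4$$
words are avoided. So the path exists and has length at most $d$.

Write this path backwards as $v_0=y,v_1,\dots,v_r=u$. Since it is shortest, the only arc from $v_j$ to an earlier word is $v_j\to v_{j-1}$.

For a leaf $y'$ of the star with centre $u$, let $j$ be the least index maximizing $\sigma(v_j,y')$. The *route* from $y$ to $y'$ is the sequence $v_0,\dots,v_j,y'$. Its length is $j+1\le d+1$. Note that
$$\sigma(v_j,y')\ge\sigma(u,y')>\theta(y'). \tag{1}$$

We say that the route *fits* $i$ if the labels alternate along it. There are two ways to obtain chains from routes.

**(a)** A route that fits $i$ is a chain for $L_i$. Each word after the root has the preceding word as its unique most similar predecessor.

**(b)** For fixed $y$, $u$ and $i$, a single chain with root $y$ contains all positive leaves $y'$ whose routes fit $i$. Take the longest initial part of the path used by these routes, and append the leaves in the order of their star. By (1) and Definition 6, each leaf keeps its negative parent $v_j$.

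Call $(y,y')$ *useful* for $i$ if its route fits $i$ and one of the following holds:

* $y'$ is positive and $\omega_i(y')\ge h^{-1/2}\omega_i(y)$;
* $\omega_i(y')\ge h^{1/4}\omega_i(y)$.

**Claim.** *Take one leaf from each star. With probability at least $\delta$, one of the six ordered pairs of these leaves is useful.*

By the parity fact, two or three of the six routes form a cycle of even total length. These routes come from different paths and enter different stars. Hence the cycle consists of at most $3(d+1)=k$ distinct words.

Choose one route of the cycle. By genericity, with probability at least $\delta$ the labels alternate around the cycle and the chosen route ends in a positive word. For such an $i$, every route of the cycle fits.

The ratios $\omega_i(y')/\omega_i(y)$ of these routes have product $1$. If the ratio of the chosen route is at least $h^{-1/2}$, its pair is useful. Otherwise one of the at most two other ratios exceeds $h^{1/4}$. This proves the claim.

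Now average over the three leaves. We obtain a leaf $y$ and a different star with the following property. If $f_i$ is the fraction of leaves $y'$ of that star for which $(y,y')$ is useful for $i$, then $\mathbb E f_i\ge\delta/6$.

Let $U$ consist of that star and the path from its centre to $y$, with root $y$. We show that
$$W_i(U)\ge\bigl(1+f_ih^{1/4}\bigr)\,\omega_i(y).$$
If some useful pair is of the second kind, this follows from (a). Otherwise (b) gives a chain with $f_ih$ leaves, each of weight at least $h^{-1/2}\omega_i(y)$, and this also suffices.

By concavity, $\log(1+f_ih^{1/4})\ge f_i\log(1+h^{1/4})$. Taking expectations completes the proof. ∎

#### 4.2.3. Composing modules

**Lemma 6.** *Let $0\le t\le T$, and let any threshold $\theta$ and any weights be given. Suppose that $V\subseteq X$ satisfies $|V|\ge n_t$ and $\alpha(V,\theta)\le h_{t+1}$, and that all its words have level at least $\lambda$. Then every core $K$ of $V$ contains a module with at most $s_t$ words and level at least $\lambda+\gamma2^t$.*

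**Proof.** We use induction on $t$. The core satisfies
$$\log|K|\ \ge\ \log n_t-C\log h_{t+1}=(4t+2)C2^t. \tag{2}$$
In particular $|K|\ge(24dh_t)^2$, because $C\ge1+\log(24d)$.

*Case 1: $K$ contains three disjoint stars of size $h_t$.*

Lemma 5 gives the result, since $h_t+d+1\le s_t$ and $\frac\delta6\log(1+h_t^{1/4})\ge\gamma2^t$.

For $t=0$ this case always applies. Any five words span an arc, because $\alpha(V,\theta)\le4$, and an arc is a star of size $1$.

*Case 2: $t\ge1$, and there are no three such stars.*

Deleting at most two stars leaves a set $V_0\subseteq K$ with $|V_0|\ge|K|/2$ that contains no star of size $h_t$. Put $n=n_{t-1}$, $s=s_{t-1}$ and $g=h_{t+1}$.

**Claim.** *Let $V_1\subseteq V_0$ with $|V_1|\ge8ng$. Give its words any weights with levels at least $\lambda'$. Then there are a threshold $\theta'\ge\theta$ and at least $|V_1|/(16s^2n)$ disjoint modules in $V_1$ such that, with respect to $\theta'$:*

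* *each module has at most $s$ words and level at least $\lambda'+\gamma2^{t-1}$;*
* *no arc joins different modules.*

First consider the words with fewer than $2n$ out-neighbours in $V_1$, with respect to $\theta$. Repeatedly choose one of them and discard its out-neighbours. The chosen words form an acyclic set, so there are at most $g$ of them. Hence at most $2ng\le|V_1|/4$ words have fewer than $2n$ out-neighbours.

For every other word $y\in V_1$, fix a list of $2n$ words $v\in V_1\setminus\{y\}$ with the largest values $\sigma(v,y)$. All of them are out-neighbours of $y$.

We construct modules one at a time, as long as they cover at most a quarter of $V_1$. At least half of the words of $V_1$ are then uncovered and have lists. So some $u\in V_1$ occurs in the lists of a set $Y$ of at least $n$ uncovered words.

Put $\theta_u(y)=\sigma(u,y)$. A subset of $Y$ that is acyclic for $\theta_u$, suitably ordered, forms the leaves of a star with centre $u$ for $\theta$. Therefore $\alpha(Y,\theta_u)<h_t$. The induction hypothesis gives a module in $Y$ of the required size and level, with respect to $\theta_u$.

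Set $\theta'=\theta_u$ on this module, and $\theta'=\theta$ on words that are never covered. Each word $y$ of the module has $u$ in its list. Thus $\theta'(y)>\theta(y)$, and $y$ has fewer than $2n$ out-neighbours in $V_1$ with respect to $\theta'$.

The construction yields at least $|V_1|/(4s)$ modules, each sending arcs to fewer than $2sn$ others. Join two modules if there is an arc between them. This graph has average degree at most $4sn-2$. By Turán's bound, it has an independent set containing at least a fraction $1/(4sn)$ of the modules. This proves the claim.

We apply the claim twice. By (2) and $2C\ge6+\log(4d)$,
$$\log(256s^2n^2g)=8+2^t\bigl(\log(4d)+4Ct+2\bigr)\le\log|K|.$$
So the first application, to $V_0$ with the given weights, yields at least $8ng$ modules. Call them the *inner* modules, and let $\theta'$ be their threshold.

Let $V'$ be the set of their roots. Give the root of each inner module $U$ the new weights $W_i(U)$. The new levels are at least $\lambda+\gamma2^{t-1}$. The second application, to $V'$, yields a module $U'\subseteq V'$ with at most $s$ words and level at least $\lambda+\gamma2^t$ for the new weights. Its threshold is at least $\theta$, so its chains are $\theta$-chains.

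Let $U^*$ be the union of the inner modules whose roots lie in $U'$, with the same root as $U'$. It has at most $s^2=s_t$ words.

Fix $i$ and take a best chain of $U'$. For each of its members in turn, append the non-root words of a best $\theta'$-chain of that member's inner module. An appended word $y$ has a parent of similarity greater than $\theta'(y)$. Every word of another inner module has similarity at most $\theta'(y)$ to $y$. Thus $y$ keeps its parent.

The result is a $\theta$-chain in $U^*$. Its original weight equals the new weight of the chain in $U'$. Hence $U^*$ has the required level. ∎

#### 4.2.4. Proof of Theorem 4

Let $q$ be the largest integer with $2^{q^2+10q}\le N$. For large $N$ we have $q\ge12$, and then
$$2^{k+3}k\log n_T=2^{q^2+7q+20}(6q+15)(q^2+1)\le N.$$
So $X$ exists by Lemma 1. Let $M\ge1$ be the greatest length of a sequence in $X$ that is forcing for some $L_i$. Use the threshold $0$ and unit weights. We prove that
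$$2^{\gamma2^T}\le18(d+1)M^2. \tag{3}$$

*Case 1: $\alpha(X,0)>h_{T+1}$.*

Order a largest acyclic set so that all similarities of earlier words to later ones are zero. By genericity, some $L_i$ contains at least a quarter of this set. Those words form a forcing sequence. Thus $M\ge h_{T+1}/4$, which implies (3).

*Case 2: $\alpha(X,0)\le h_{T+1}$.*

By Lemma 6, a core $K$ of $X$ contains a chain of length $W\ge2^{\gamma2^T}>1$ for some $L_i$. If its root is positive, then $M\ge W$, and (3) holds.

Suppose that its root $u$ is negative and has $r\ge1$ children. Each child is positive and forms a forcing sequence with its descendants. Hence $W\le1+rM$. It remains to bound $r$.

The children are the leaves of a star with centre $u$. A shortest path in $K$ from $u$ to one child, followed by the arc back to $u$, is a directed cycle with at most $d+1$ words.

Assume that $r>d$. Among the children outside the cycle, there is a set $Y$ of at least $(r-d)/(d+1)$ that share a most similar word $z$ on the cycle. Let $z\to z'$ be the arc of the cycle leaving $z$. By genericity and averaging, there is a language $L_j$ that contains $z'$, omits $z$, and contains at least $|Y|/16$ words of $Y$.

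List $z'$, then $z$, and then $Y\cap L_j$ in the order of the star. The first two words are misclassified, by (R2) and (R1). For a later word $y$ and any child $y'$ preceding it, we have
$$\sigma(z,y)\ge\sigma(z',y),\qquad \sigma(z,y)\ge\sigma(u,y)\ge\sigma(y',y).$$
So $y$ is misclassified by (R2). The sequence is forcing, and $|Y|\le16M$.

Whether or not $r>d$, we obtain $r\le d+16(d+1)M\le17(d+1)M$. This gives (3).

Finally, $\gamma2^T\ge2^{q^2-6q-21}$, so (3) yields $\log M\ge2^{q^2-6q-23}$. By maximality of $q$, we have $N<2^{q^2+12q+11}$. Since $12\le q\le\sqrt{\log N}$,
$$\log M\ \ge\ N\,2^{-18q-34}\ \ge\ N\,2^{-21\sqrt{\log N}}. \qquad ∎$$

Every subfamily of an independent family is independent. The lower bounds therefore apply to most targets.

**Corollary.** *Order a finite independent family by increasing cost under a measure $\sigma$. The $j$th language has cost at least $2^{j^{1-o(1)}}$, and at least $2^{\Omega(j)}$ if $\sigma$ is symmetric. Both estimates are uniform in $\sigma$ and in the family.*

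**Proof.** Apply Theorems 4 and 3 to the first $j$ languages. ∎

By Theorem 1, Hart's rule achieves $2^j$ for all $j$ simultaneously under one measure.

### 4.3. Pattern languages

*Whatever measure is chosen, learning pattern languages by collecting cases has doubly exponential worst-case cost.*

**Theorem 5.** *Fix a finite alphabet with at least two letters and either semantics. The following hold as $\ell\to\infty$.*

1. *For every measure $\sigma$ there is a proper pattern $p$ of length at most $\ell$ such that every collecting strategy makes at least*
$$2^{2^{(1/4-o(1))\ell\log\ell}}$$
*mistakes on some informant for $\mathcal L(p)$. Every corrective strategy, and hence every consistent one, stores at least that many cases on some repetition-free informant for $\mathcal L(p)$.*

2. *There is one computable symmetric measure under which Hart's rule makes at most*
$$2^{2^{(1+o(1))\ell\log\ell}}$$
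*mistakes, and stores at most that many cases, on every informant for the language of any pattern of length at most $\ell$.*

**Proof.** For (1), apply Lemma 2 with $k=\lfloor\ell/4\rfloor-1$. It gives $N=k^k$ independent languages, where $\log N=(1/4-o(1))\ell\log\ell$. Now use Theorem 4 and Lemma 3.

For (2), list all patterns by length, up to renaming of variables. At most $(|A|+\ell+1)^\ell$ of them have length at most $\ell$. Membership is uniformly decidable, and the patterns without variables separate all words. Apply Theorem 1. ∎

By contrast, the halving algorithm makes $O(\ell\log\ell)$ mistakes on the patterns of length at most $\ell$. Moreover, one fixed measure represents every proper pattern language by a single case [14, Theorem 6].

## 5. Conclusions

On independent languages, a learner that only collects cases cannot do much better in the worst case than a table of all membership vectors. This holds however the fixed measure is designed. It also gives a quantitative answer to the question about consistency in [14]: under either semantics, a consistent strategy learning pattern languages from informant can be made to store doubly exponentially many cases.

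The results concern worst-case presentations, and the following example shows that approximation from random examples can be cheaper. Fix an even integer $\beta\ge2$. Split $N=\beta r(r+1)/2$ attributes into blocks of sizes $\beta,2\beta,\dots,r\beta$. Let the similarity of two vectors be $j/r$, where $j$ is the index of the last block on which they agree completely, and $j=0$ if there is none.

For a target attribute in block $j$, store $2^{j\beta+\beta/2}$ uniformly random examples. Under the standard semantics, a random vector is classified correctly unless no case agrees with it on block $j$, or some case agrees with it on a later block. These events have total probability at most $3\cdot2^{-\beta/2}$. Thus $2^{O(\sqrt N)}$ random cases, in a number depending on the target, suffice for any fixed positive error.

Several questions remain open.

* Does the bound $2^{\Omega(N)}$ hold without symmetry? The loss in Theorem 4 comes mainly from balancing the size of a core against the length of its paths.
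* What is the best constant in Theorem 3? We have not tried to optimize it.
* Do the same bounds hold for strategies that may delete cases? Our proofs use the fact that stored cases stay in the case base.
* How does the optimal cost change when several retrieved cases vote?
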